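# The Limits of Computing Horn Rewritings of Description Logic Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Horn rewriting of an ontology is a Horn ontology that is satisfiable with exactly the same datasets. We ask whether such a rewriting can be computed when it is known to exist. For $\mathcal{ALCHIF}$ without the unique name assumption, the answer is negative. No algorithm returns a Horn-$\mathcal{ALCHIF}$ rewriting for every ontology that has one, even if it may behave arbitrarily on all other inputs. Smallest rewritings obey no computable size bound, and Horn rewritability is $\Sigma^0_2$-complete. These results need no complexity-theoretic assumption and hold for ontologies with a single disjunctive axiom. In contrast, if all at-most restrictions are global functionality axioms and functional roles have no subroles, we construct in exponential time a Horn ontology that is a rewriting whenever any exists. Exponential size is unavoidable already for $\mathcal{ELU}$.

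## 1 Introduction

Checking that a dataset is consistent with an ontology is NP-complete in data complexity for expressive description logics (DLs), but tractable for their Horn fragments [Hustadt et al., 2005]. It is therefore attractive to replace an ontology with a Horn ontology that accepts the same datasets.

Kaminski and Cuenca Grau [2015] introduced this notion of *Horn rewriting*. They showed that, unless $\mathrm{PTime}=\mathrm{NP}$, it is undecidable whether an $\mathcal{ALCF}$ ontology has one. They then turned to a sufficient condition, *markability*, which yields rewritings of polynomial size for $\mathcal{ALCHIF}$ ontologies.

Undecidability, however, concerns recognising the rewritable ontologies, and says little about rewriting them. It leaves room for an algorithm that produces a correct rewriting whenever there is one, without being able to tell whether it has succeeded. In this paper we ask whether such a *complete* algorithm exists, and how large its output must be. As in the work of Kaminski and Cuenca Grau, distinct constants may denote the same object, and rewritings may use fresh predicates and all constructs of Horn-$\mathcal{ALCHIF}$.

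Our contributions are as follows. In Section 3, we state our main result: for $\mathcal{ALCHIF}$ there is no complete algorithm and no computable bound on the size of rewritings, and rewritability is $\Sigma^0_2$-complete. One axiom $B\sqsubseteq M_0\sqcup M_1$ on top of a Horn ontology suffices. Besides inverse roles, the proof needs either qualified at-most-one restrictions or subroles of functional roles.

In Section 4, we present the underlying construction. Its disjunctive axiom chooses between two incompatible ways of identifying constants, each of which verifies half of the steps of a computation. If there are finitely many accepting computations, the ontology has a Horn rewriting. In Section 5, we show that every Horn rewriting must grow with the length of these computations, even though it can identify constants itself.

In Section 6, we show that a complete algorithm does exist once qualified and conditional at-most restrictions and subroles of functional roles are excluded. The algorithm runs in exponential time, and we prove an exponential lower bound on the size of rewritings for $\mathcal{ELU}$. The ontologies used in the earlier undecidability proofs fall into this class, so those proofs could not have given our main result.

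All proofs are given in the appendix.

## 2 Preliminaries

**Ontologies.** A role is a role name $S$ or its inverse $S^-$. Following Kaminski and Cuenca Grau [2015], an $\mathcal{ALCHIF}$ ontology is a finite set of normalised axioms of the types in Table 1. It is *Horn* if $m\le 1$ in all its axioms of type T1.

| | | | |
|---|---|---|---|
| T1 | $A_1\sqcap\dots\sqcap A_n\sqsubseteq C_1\sqcup\dots\sqcup C_m$ | T4 | $A\sqsubseteq\forall R.C$ |
| T2 | $\exists R.A\sqsubseteq C$ | T5 | $S\sqsubseteq R$ |
| T3 | $A\sqsubseteq\exists R.B$ | T6 | $A\sqsubseteq{\le}1\,R.B$ |

*Table 1: Normalised axioms. $A,A_i,B$ are concept names or $\top$; $C,C_j$ are concept names or $\bot$; $S$ is a role name and $R$ a role.*

The logic $\mathcal{ELU}$ allows T1–T3 without inverse roles, and $\mathcal{ALC}$ adds T4. The letters $\mathcal I$, $\mathcal H$ and $\mathcal F$ indicate inverse roles, T5 and T6, respectively. Thus $\mathcal F$ includes qualified restrictions. An axiom T6 is *global* if $A=B=\top$. We then write it as $\mathsf{func}(R)$ and call $R$ *functional*.

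**Datasets and semantics.** A dataset is a nonempty finite set of facts $A(a)$ and $S(a,b)$. We use the standard first-order semantics, without the unique name assumption. Satisfiability of an $\mathcal{ALCHIF}$ ontology with a dataset is decidable in exponential time [Tobies, 2001].

A homomorphism between interpretations is a map that preserves all concept and role names. It also preserves all concepts built from names and $\top$ using $\sqcap$ and $\exists R$, which we call *positive*. Axioms of a Horn ontology are Horn sentences, so its models are closed under direct products.

## 3 Computing Horn Rewritings

We first recall the notion of a rewriting. We include a data signature, so that names introduced by normalisation can be kept out of the data if desired.

**Definition 1.** Let $\Sigma$ be a set of predicates of an ontology $\mathcal O$. An ontology $\mathcal H$ is a *$\Sigma$-rewriting* of $\mathcal O$ if $\mathcal O\cup\mathcal D$ and $\mathcal H\cup\mathcal D$ are equisatisfiable for each dataset $\mathcal D$ over $\Sigma$. It is a *rewriting* if this holds with $\Sigma$ the set of all predicates of $\mathcal O$. The *$(\mathcal L_1,\mathcal L_2)$-Horn rewritability problem* asks whether a given $\mathcal L_1$ ontology has a rewriting in Horn-$\mathcal L_2$. ⋄

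Unless stated otherwise, a Horn rewriting is one in Horn-$\mathcal{ALCHIF}$. Our negative results hold for rewritings, and our positive result holds for every $\Sigma$.

**Definition 2.** A *complete rewriting algorithm* for a class $\mathcal K$ of ontologies is an algorithm that, on each $\mathcal O\in\mathcal K$ that has a Horn rewriting, terminates and returns one. On other inputs it may diverge or return anything. ⋄

Our main result is that even this weak requirement cannot be met.

**Theorem 3.** *Let $\mathcal K$ be either the class of $\mathcal{ALCIF}$ ontologies, or the class of $\mathcal{ALCHIF}$ ontologies in which all axioms T6 are global. Then:*

1. *There is no complete rewriting algorithm for $\mathcal K$.*
2. *There is no computable $g$ such that every Horn rewritable $\mathcal O\in\mathcal K$ has a Horn rewriting of size at most $g(|\mathcal O|)$.*
3. *Deciding whether $\mathcal O\in\mathcal K$ has a Horn rewriting is $\Sigma^0_2$-complete.*

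*All three claims remain true for ontologies whose only non-Horn axiom has the form $B\sqsubseteq M_0\sqcup M_1$. Moreover, $(\mathcal L_1,\mathcal L_2)$-Horn rewritability is $\Sigma^0_2$-complete for all $\mathcal L_1,\mathcal L_2\in\{\mathcal{ALCIF},\mathcal{ALCHIF}\}$.*

In particular, rewritability remains undecidable with an oracle for the halting problem. The next two sections provide the two halves of the reduction.

## 4 Encoding Computations with One Disjunction

**Systems.** It is convenient to describe computations by a finite automaton that compares consecutive configurations.

**Definition 4.** Let $\Gamma$ be a finite alphabet with distinguished letters $f$ and $\sharp$. A *word* is a string in $(\Gamma\setminus\{\sharp\})^+\sharp$, and it is *final* if it begins with $f$. For words with $|v|=|u|+1$, let $u\otimes v$ be the string of pairs obtained by writing $u{*}$ above $v$, where $*$ is a padding symbol.

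A *system* $\mathcal S$ consists of a non-final word $w_0$ and a nondeterministic finite automaton, with initial state $\iota$, that accepts only strings $u\otimes v$ with $u$ non-final. We write $u\to v$ if $u\otimes v$ is accepted. A *run of length $k$* is a sequence $w_0\to w_1\to\dots\to w_k$ with $w_k$ final. ⋄

No word is a proper prefix of another, and there are finitely many runs of each length.

**Lemma 5.** *From a deterministic Turing machine with a distinguished state one can compute a system that has a run of length $k+1$ iff the machine, started on the empty tape, is in that state after exactly $k$ steps.*

**The ontology.** As an example, let $w_0=a\sharp$, and let the only steps be $a\sharp\to aa\sharp$ and $aa\sharp\to fff\sharp$. We represent the unique run by the following comb-shaped dataset, where the horizontal edges are $S$-edges.

```
        .--U0-->  a → ♯               row 0, track T0
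     j0
        '--U0-->
                  a → a → ♯           row 1, track T1
        .--U1-->
     j1
        '--U1-->  f → f → f → ♯       row 2, track T2
```

Each word is written along a *row*. The first elements of consecutive rows, their *heads*, have a common predecessor, called a *joint*. Row $i$ uses its own copy of the alphabet, its *track*, determined by $i$ modulo 4.

The head of row 0 must choose a *mode*. Mode $M_0$ identifies rows 0 and 1, rows 2 and 3, and so on. Mode $M_1$ identifies rows 1 and 2, rows 3 and 4, and so on. Once two rows coincide, Horn axioms can simulate the automaton on them. Each mode leads to a contradiction if all the steps that it inspects are correct. Hence our example is unsatisfiable. If we replace the middle word with $aaa\sharp$, both steps become incorrect, and either mode gives a model.

The main difficulty is that a rewriting must be correct for all datasets, including cyclic ones and those that mention auxiliary predicates. We arrange that any deviation from the comb shape, and any auxiliary fact on the comb, already forces a mode by Horn reasoning.

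We use roles $S,U_p$ and concept names $B$, $\mathit{Hd}$, $T_p$, $M_c$, $G^c_p$, as well as $a_p$ for each letter $a$ and $s_p$ for each state $s$. Here $p\in\mathbb Z_4$ and $c\in\mathbb Z_2$. Subscripts of $M$ are read modulo 2, and all other subscripts of predicates modulo 4. We abbreviate
$$\mathsf{nx}_p\,C=T_p\sqcap\exists U_p^-.\exists U_p.(T_{p+1}\sqcap C),\qquad *_p=T_p,$$
$$[\sharp]_p=\sharp_p,\qquad [au]_p=a_p\sqcap\exists S.[u]_p .$$

**Definition 6.** The ontology $\mathcal O_{\mathcal S}$ consists of the following axioms, for all $p,q\in\mathbb Z_4$ and $c\in\mathbb Z_2$.

*Shape:*

1. $\mathsf{func}(S)$, $\ \mathsf{func}(S^-)$, $\ \mathsf{func}(U_p^-)$.
2. $\top\sqsubseteq{\le}1\,U_p.T_p$, $\ \top\sqsubseteq{\le}1\,U_p.T_{p+1}$.
3. $T_p\equiv\exists S.T_p$, $\ T_p\sqcap T_{p+2}\sqsubseteq\bot$, $\ T_q\sqcap\exists U_p.\top\sqsubseteq\bot$.
4. $\exists U_p^-.\top\sqsubseteq \mathit{Hd}$, $\ \mathit{Hd}\sqcap\exists S^-.\top\sqsubseteq\bot$, $\ \mathit{Hd}\sqcap T_p\sqsubseteq\mathsf{nx}_p\top$.
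5. $a_p\sqsubseteq T_p$ for each letter $a$, and $a_p\sqcap b_p\sqsubseteq\bot$ for distinct letters $a,b$.
6. $B\sqsubseteq \mathit{Hd}\sqcap[w_0]_0$, $\ B\sqcap\exists U_3^-.\top\sqsubseteq\bot$.

*Modes:*

7. $\exists S.M_c\sqsubseteq M_c$, $\ \mathsf{nx}_pM_c\equiv M_c\sqcap \mathit{Hd}\sqcap T_p$.
8. $M_p\sqcap T_p\sqsubseteq T_{p+1}$.
9. $T_p\sqcap T_{p+1}\sqsubseteq M_p$, $\ G^c_p\sqsubseteq M_c$, $\ s_p\sqsubseteq M_p$ for each state $s$, and $T_q\sqcap\exists U_p^-.\top\sqsubseteq M_{p+1}$ if $q\in\{p+2,p+3\}$.

*Tests:*

10. $T_p\sqcap T_{p+1}\sqsubseteq s_p$ for each accepting state $s$, and $a_p\sqcap b_{p+1}\sqcap\exists S.s'_p\sqsubseteq s_p$ for each transition from $s$ to $s'$ on $(a,b)$.
11. $M_c\sqcap \mathit{Hd}\sqcap f_p\sqsubseteq G^c_p$; $\ \iota_p\sqcap\mathsf{nx}_pG^c_{p+1}\sqsubseteq G^c_p$ if $p$ has parity $c$; and $\mathsf{nx}_pG^c_{p+1}\sqsubseteq G^c_p$ otherwise.
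12. $B\sqcap G^c_0\sqsubseteq\bot$.

*Choice:*

13. $B\sqsubseteq M_0\sqcup M_1$.

We write $\mathcal O^h_{\mathcal S}$ for the Horn part (1)–(12). ⋄

**Combs.** Consider a model of $\mathcal O^h_{\mathcal S}$ and an element $d\in B$. Axioms (1)–(6) determine *cells* $x_{i,n}\in T_i$ and *joints* $j_i$ for all $i,n\ge0$:

- $x_{0,0}=d$;
- $j_i$ is the $U_i$-predecessor of $x_{i,0}$;
- $x_{i+1,0}$ is the $U_i$-successor of $j_i$ in $T_{i+1}$;
- $x_{i,n+1}$ is the $S$-successor of $x_{i,n}$.

These elements need not be distinct. The *labelling* of $d$ is the partial function $\lambda$ with $\lambda(i,n)=a$ iff $x_{i,n}\in a_i$. Row $i$ *spells* a word $u$ if $\lambda(i,0)\cdots\lambda(i,|u|-1)=u$. A row spells at most one word, and row 0 spells $w_0$.

Step $i$ is *valid* if rows $i$ and $i+1$ spell words $u$ and $v$ with $u\to v$. The labelling *passes test $c$* if there is a $k$ such that $\lambda(k,0)=f$ and all steps $i<k$ of parity $c$ are valid. If it passes both tests, then for the smaller of the two values of $k$, rows $0,\dots,k$ spell a run.

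Rows $0,\dots,k$ spell the run $\rho=w_0,\dots,w_k$ exactly when $d$ belongs to
$$C_\rho=[w_0]_0\sqcap\mathsf{nx}_0\big([w_1]_1\sqcap\mathsf{nx}_1(\cdots[w_k]_k\cdots)\big).$$

The first of the next two lemmas says that runs are forbidden. The second says that they are the only obstacle to satisfying (13). We call $d\in B$ *open* if it is in neither $M_0$ nor $M_1$.

**Lemma 7.** *In a model of $\mathcal O^h_{\mathcal S}$, if $d\in B\sqcap M_c$, then $x_{i,n}=x_{i+1,n}$ for all $n$ and all $i$ of parity $c$. Furthermore, $\mathcal O_{\mathcal S}\models B\sqcap C_\rho\sqsubseteq\bot$ for each run $\rho$.*

**Lemma 8.** *Let $\mathcal I$ be a model of $\mathcal O^h_{\mathcal S}$. Suppose that for each open $d$ we are given $c(d)\in\mathbb Z_2$ such that the labelling of $d$ fails test $c(d)$. Then there is a homomorphism from $\mathcal I$ to a model of $\mathcal O_{\mathcal S}$ that sends each open $d$ into $M_{c(d)}$.*

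**Normalisation.** Let $\mathcal N_{\mathcal S}$ be obtained from $\mathcal O_{\mathcal S}$ by replacing each complex positive concept $C$ with a fresh name $X_C$, and adding Horn axioms of types T1–T3 that express $X_C\equiv C$. This is a normalised $\mathcal{ALCIF}$ ontology.

Let $\mathcal N'_{\mathcal S}$ be obtained in the same way after replacing (2) with the following axioms, for $q\in\{p,p+1\}$:
$$U_{p,q}\sqsubseteq U_p,\qquad \exists U_{p,q}^-.\top\equiv T_q\sqcap\exists U_p^-.\top,\qquad \mathsf{func}(U_{p,q}).$$
Since $U_p^-$ is functional, the first two say that $U_{p,q}(x,y)$ holds iff $U_p(x,y)$ and $T_q(y)$ hold. The third then restates (2). All axioms T6 in $\mathcal N'_{\mathcal S}$ are global.

The models of either ontology are thus the models of $\mathcal O_{\mathcal S}$, expanded by predicates with positive existential definitions. The only non-Horn axiom is (13).

**Proposition 9.** *If $\mathcal S$ has finitely many runs, then $\mathcal N_{\mathcal S}$ has a rewriting in Horn-$\mathcal{ALCIF}$, and $\mathcal N'_{\mathcal S}$ has a rewriting in Horn-$\mathcal{ALCHIF}$.*

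## 5 The Size of Horn Rewritings

The rewriting in Proposition 9 lists all runs. We now show that no Horn rewriting can be small when runs are long. Our tool is a bound on the information that can cross a single fact of a dataset.

A *cut* of $\mathcal D$ is a fact $R(a,b)\in\mathcal D$ together with a partition of the constants into sets $K_1\ni a$ and $K_2\ni b$ such that every other fact lies within one of them. Its *left side* consists of $R(a,b)$ and the facts over $K_1$. Its *right side* consists of $R(a,b)$ and the facts over $K_2$.

Fix a Horn ontology $\mathcal H$ with $m$ predicates. The *link type* of a pair of elements is the set of atoms $A(x)$, $A(y)$, $P(x,y)$, $P(y,x)$ over these predicates that the pair satisfies. There are $2m$ such atoms, and hence at most $4^m$ link types.

Let $\Theta^\ell$ be the set of link types of $(a,b)$ in those models of $\mathcal H$ and the left side where $b$ differs from all constants in $K_1$. Define $\Theta^r$ symmetrically. Each set depends only on its own side.

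**Lemma 10.** *For every cut of $\mathcal D$ at $R(a,b)$ the following hold.*

1. *Each of $\Theta^\ell$ and $\Theta^r$ is closed under intersection.*
2. *If $\Theta^\ell\cap\Theta^r\ne\emptyset$, then $\mathcal H\cup\mathcal D$ is satisfiable.*
3. *If $\mathcal H\cup\mathcal D$ is satisfiable and entails no equality between $a$ or $b$ and another constant, then $\Theta^\ell\cap\Theta^r\neq\emptyset$.*

The lemma allows us to pump a long row, provided that the rewriting does not identify this row with another. This is where the two modes matter. Pumping invalidates both steps adjacent to the row, so both modes become possible. The row may then coincide with its predecessor or with its successor, but not with both. A Horn rewriting must allow either completion of the data, so it can commit to neither identification.

**Theorem 11.** *If $\mathcal N_{\mathcal S}$ or $\mathcal N'_{\mathcal S}$ has a Horn rewriting with $m$ predicates, then every run of $\mathcal S$ has length at most $2^{4^m}$.*

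Together with Proposition 9, this shows that each of the two ontologies is Horn rewritable iff $\mathcal S$ has finitely many runs. Theorem 3 follows.

## 6 Rewriting Plain Ontologies

In our construction, a disjunctive choice determines which constants are equal. We next consider a familiar restriction that rules this out.

**Definition 12.** An ontology is *plain* if all its axioms T6 are global and it has no axiom $S\sqsubseteq R$ where $R$ or its inverse is functional. ⋄

All $\mathcal{ALCHI}$ ontologies are plain, and so are all $\mathcal{ALCIF}$ ontologies with only global axioms T6. The ontology $\mathcal N_{\mathcal S}$ violates only the first condition, and $\mathcal N'_{\mathcal S}$ only the second.

A *type* of $\mathcal O$ is the set of concept names of $\mathcal O$ that hold at some element of some model of $\mathcal O$. We write $t\to_R t'$ if some model of $\mathcal O$ has an $R$-edge from an element of type $t$ to an element of type $t'$. Our rewriting first identifies constants as functionality requires, and then eliminates types. Much as in the transposition of Kaminski and Cuenca Grau, a fresh name $\overline t$ records negative information, namely that an element cannot have type $t$.

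**Definition 13.** Let $\mathcal O$ be plain. The ontology $\mathsf{hull}(\mathcal O)$ contains the axioms T6 of $\mathcal O$ and the axiom $\bigsqcap_t\overline t\sqsubseteq\bot$, where $t$ ranges over all types. For each type $t$, each concept name $A\notin t$ of $\mathcal O$, and each role $R$ over the role names of $\mathcal O$, it also contains
$$A\sqsubseteq\overline t,\qquad \bigsqcap_{t'\,:\,t\to_Rt'}\overline{t'}\sqsubseteq N_{R,t},\qquad \exists R.N_{R,t}\sqsubseteq\overline t .$$
Here $N_{R,t}$ is fresh, and an empty conjunction is $\top$. ⋄

To show that no Horn ontology can do better, we compare a dataset with a tree-shaped cover. Let $G$ be the free group generated by the role facts of $\mathcal D$. The possibly infinite set of facts $\widetilde{\mathcal D}$ has constants $(g,a)$ with $g\in G$ and $a$ in $\mathcal D$. For each $g\in G$, it contains

- $A((g,a))$ for each $A(a)\in\mathcal D$, and
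- $S((g,a),(ge,b))$ for each role fact $e=S(a,b)$ in $\mathcal D$.

**Lemma 14.** *If $\mathcal H$ is a Horn-$\mathcal{ALCHIF}$ ontology and $\mathcal H\cup\widetilde{\mathcal D}$ is satisfiable, then so is $\mathcal H\cup\mathcal D$.*

The lemma does not require $\mathcal H$ to be plain. It therefore applies to every candidate rewriting.

**Theorem 15.** *For plain $\mathcal O$, the Horn ontology $\mathsf{hull}(\mathcal O)$ is computable in exponential time. For each $\Sigma$, if $\mathcal O$ has a Horn $\Sigma$-rewriting, then $\mathsf{hull}(\mathcal O)$ is one. In particular, plain ontologies have a complete rewriting algorithm, and their Horn rewritability is in $\Pi^0_1$.*

Markable ontologies have rewritings of polynomial size. Our last result shows that no relaxation of markability can keep this guarantee and cover all rewritable ontologies, even in $\mathcal{ELU}$.

**Theorem 16.** *There are $\mathcal{ELU}$ ontologies $\mathcal E_n$ of size $O(n)$ that have rewritings in Horn-$\mathcal{ALC}$, but all of whose Horn-$\mathcal{ALCHIF}$ rewritings have $\Omega(2^n/n)$ predicates.*

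## 7 Related Work

Lutz and Wolter [2017] and Bienvenu et al. [2014] proved that Datalog rewritability is undecidable for $\mathcal{ALCF}$. Kaminski and Cuenca Grau [2015] adapted the latter proof to Horn rewritability. These reductions start from tiling problems and use only global functionality, without role inclusions. They do not address the computation or the size of rewritings that exist. Theorem 3 does, and it needs no assumption on PTime and NP. On the other hand, it uses inverse roles and a target language containing Horn-$\mathcal{ALCIF}$, which the earlier undecidability theorem does not require.

Hernich et al. [2018] study Horn rewritings that preserve the answers to all conjunctive queries. They relate their existence to tractable query evaluation, and show that this relationship depends on the logic, the quantifier depth and the unique name assumption. Exponential lower bounds for rewritings into first-order and nonrecursive Datalog queries were obtained by Kikot et al. [2012].

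Type elimination in Definition 13 is the arc consistency procedure, whose connection with tree obstructions is due to Feder and Vardi [1998]. Without functional roles, Theorem 15 is essentially a consequence of this connection and of the correspondence between DLs and constraint satisfaction [Bienvenu et al., 2014]. Related Horn and tree approximations were developed by Haga et al. [2020; 2021]. Lemma 14 is a counterpart of the unravelling tolerance of Horn-$\mathcal{ALCFI}$, proved by Lutz and Wolter [2017] under standard names. It additionally covers role inclusions, qualified restrictions and identification of constants. The restriction on subroles in Definition 12 is standard, as is the preliminary identification of constants [Artale et al., 2009].

Our reduction borrows from formal language theory. Checking odd and even computation steps separately goes back to Hartmanis [1967]. Non-recursive gaps in succinctness were discovered by Meyer and Fischer [1971], and established for deterministic pushdown automata by Valiant [1976] and Hartmanis [1980]. Hay [1982] and Beigel and Gasarch [2015] analysed such gaps recursion-theoretically, and we derive Theorem 3 from the reduction in the same spirit. The proof of Theorem 16 uses the rectangle argument of communication complexity [Kushilevitz and Nisan, 1997].

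## 8 Conclusion and Future Work

We have shown that, without unique names, Horn rewritings of $\mathcal{ALCHIF}$ ontologies cannot be computed even under the promise that they exist. For plain ontologies they can, at an exponential cost that is unavoidable. Dropping either condition in the definition of plain ontologies makes the cost non-computable.

Our construction relies on inverse functional roles to keep different combs apart. We leave open whether a complete algorithm exists for $\mathcal{ALCHF}$ ontologies that are not plain. It would also be interesting to know whether a Datalog rewriting can be computed for every $\mathcal{ALCHIF}$ ontology that has a Horn rewriting.

## A Proofs for Section 3

**Proof of Theorem 3.** We use Lemma 5, Proposition 9 and Theorem 11, which are proved below. For a system $\mathcal S$, let $\mathcal N$ be $\mathcal N_{\mathcal S}$ for the first class and $\mathcal N'_{\mathcal S}$ for the second. Its only non-Horn axiom is (13).

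*Claim 3.* Given $\mathcal O$, $\mathcal H$ and $\mathcal D$, equisatisfiability of $\mathcal O\cup\mathcal D$ and $\mathcal H\cup\mathcal D$ is decidable. Hence "$\mathcal H$ is a rewriting of $\mathcal O$" is $\Pi^0_1$, and rewritability is $\Sigma^0_2$.

For hardness, recall that it is $\Sigma^0_2$-complete whether a recursively enumerable set, given by an index, is finite [Soare, 1987]. Take a machine that enumerates the set without repetition and enters its distinguished state once per element. Its system from Lemma 5 has finitely many runs iff the set is finite. By Proposition 9 and Theorem 11, this holds iff $\mathcal N$ is Horn rewritable.

The ontology $\mathcal N_{\mathcal S}$ is in $\mathcal{ALCIF}$, and it has a Horn-$\mathcal{ALCIF}$ rewriting whenever it has any Horn rewriting. This gives the last statement of the theorem.

*Claim 1.* Suppose there is a complete algorithm. Then $\mathcal O\in\mathcal K$ is Horn rewritable iff the algorithm terminates on $\mathcal O$ and its output is a Horn rewriting of $\mathcal O$. Two queries to the halting problem decide this condition. Rewritability would thus be in $\Delta^0_2$, contradicting Claim 3.

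*Claim 2.* Suppose $g$ exists. Given a Turing machine, take its halting state as the distinguished state and construct $\mathcal N$. If the machine halts after $k$ steps, all runs have length $k+1$, and there is at least one. Then $\mathcal N$ is rewritable, and Theorem 11 gives $k<2^{4^{g(|\mathcal N|)}}$. This computable bound decides the halting problem, a contradiction. ∎

## B Proofs for Section 4

**Proof of Lemma 5.** We may assume that the tape is one-way infinite and that the head starts on its first cell. Encode the configuration after $k$ steps by the contents of the first $k+1$ cells, with the scanned cell tagged by the state, followed by $\sharp$. Let $w_0$ encode the initial configuration.

A machine step inserts a blank before $\sharp$ and changes at most two adjacent letters according to the transition table. A finite automaton can check this on $u\otimes v$. Take $f$ to be a new letter, and also allow $u\to f^{|u|}\sharp$ whenever the state in $u$ is the distinguished one. The runs are then as claimed. ∎

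**Proof of Lemma 7.** By (7), all $x_{i,0}$ are in $M_c$. Let $i$ have parity $c$. By (8), $x_{i,0}\in T_{i+1}$. Thus $x_{i,0}$ and $x_{i+1,0}$ are both $U_i$-successors of $j_i$ in $T_{i+1}$, and they coincide by (2). Functionality of $S$ gives $x_{i,n}=x_{i+1,n}$ for all $n$.

Now suppose that $d\in B\sqcap C_\rho$ in a model of $\mathcal O_{\mathcal S}$, where $\rho=w_0,\dots,w_k$. By (13), $d\in M_c$ for some $c$. Let $i<k$ have parity $c$. The cells of row $i$ carry $w_i$ on track $i$ and $w_{i+1}$ on track $i+1$. Applying (10) backwards along an accepting computation on $w_i\otimes w_{i+1}$ gives $x_{i,0}\in\iota_i$.

The first axiom in (11) gives $x_{k,0}\in G^c_k$. The other two give $x_{i,0}\in G^c_i$ for $i=k-1,\dots,0$. This contradicts (12). ∎

**Proof of Lemma 8.** In this proof, *cell* means a cell of an open element of $\mathcal I$. We proceed in three steps.

**Step 1.** We establish the following properties of $\mathcal I$.

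(a) *A cell $x_{i,n}$ belongs to no $M_c$, $s_p$ or $G^c_p$, and its only track is $T_i$.*

By (7), a mode at $x_{i,n}$ would pass to $x_{i,0}$, and from there to the open element $x_{0,0}$. So there is no mode. Then (9) excludes $s_p$, $G^c_p$ and $T_{i\pm1}$, and (3) excludes $T_{i+2}$.

(b) *The only edges incident to cells are $S(x_{i,n},x_{i,n+1})$, $U_i(j_i,x_{i,0})$ and $U_i(j_i,x_{i+1,0})$.*

For $S$, this follows from (1) and (4). By (3), no $U_p$-edge leaves a cell. By (4), such an edge can enter a cell only at a head $x_{i,0}$. By (a) and the last axiom in (9), we then have $p\equiv i$ or $p\equiv i-1\pmod 4$. The latter is excluded for $i=0$ by (6). Functionality of $U_p^-$ shows that the edge is a listed one.

(c) *Cells with different coordinates, or of different open elements, are distinct. A cell is in $\mathit{Hd}$ only if it is a head, and in $B$ only if its coordinates are $(0,0)$.*

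Suppose $x_{i,n}=x'_{i',n'}$. Following $S$-predecessors, (1) and (4) give $n=n'$ and $x_{i,0}=x'_{i',0}$. By (a), $i\equiv i'\pmod4$. If $i,i'>0$, then (1) and (2) give $x_{i-1,0}=x'_{i'-1,0}$. Repeating this, we reach the case where one index is 0. The other is then 0 as well, since by (6) the element has no $U_3$-predecessor. So $i=i'$ and the two open elements agree. The second sentence follows from (4), (6) and (a).

**Step 2.** We define $\mathcal J$. For each open $d$, with $c=c(d)$ and labelling $\lambda$, make the following changes. By (c), the changes for different open elements affect disjoint sets of cells.

- Identify $x_{i,n}$ with $x_{i+1,n}$ for all $n$ and all $i$ of parity $c$. An identified element inherits the labels and edges of both cells.
- Put all cells of $d$ into $M_c$.
- For $i$ of parity $c$, put $x_{i,n}$ into $s_i$ iff the automaton, started in $s$, accepts some string $(a^0,b^0)\cdots(a^{l-1},b^{l-1})$ with $l\ge0$ such that, for all $t<l$, we have $b^t=\lambda(i+1,n+t)$ and either $a^t=*$ or $a^t=\lambda(i,n+t)$.
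- Put $x_{i,0}$ into $G^c_i$ iff there is a $k\ge i$ such that $\lambda(k,0)=f$ and all steps of parity $c$ among $i,\dots,k-1$ are valid.

The quotient map is a homomorphism from $\mathcal I$ to $\mathcal J$ that sends $d$ into $M_c$. For $i$ of parity $c$, we have $x_{i,0}\in\iota_i$ in $\mathcal J$ iff step $i$ is valid, since the automaton accepts only strings $u\otimes v$.

**Step 3.** We check that $\mathcal J\models\mathcal O_{\mathcal S}$.

*Axioms (1) and (2).* Rows are identified position by position, so $S$ and $S^-$ remain functional. By (b), a merged head $x_{i,0}=x_{i+1,0}$ has one incoming edge for each of $U_i$, $U_{i+1}$ and, if $i>0$, $U_{i-1}$. These are different roles, so (1) holds.

Axiom (2) for $U_p$ could fail only at a joint $j_i$ with $i\equiv p\pmod 4$. By (b), (c) and (2) in $\mathcal I$, its only $U_p$-successors that are cells or lie in $T_p\cup T_{p+1}$ are $x_{i,0}$ and $x_{i+1,0}$. If these are identified, (2) holds. Otherwise, the first gains at most the track $T_{p-1}$ and the second at most $T_{p+2}$, so (2) holds again.

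*Axioms (3)–(13) at an element $y$ that is not a cell.* The labels of $y$ are unchanged. By (b), its $S$-neighbours and its $U_p$-predecessors are not cells.

Suppose that $y\in T_p$ and that the $U_p$-predecessor of $y$ has a cell as a $U_p$-successor. By (b), this predecessor is some $j_i$ with $i\equiv p\pmod4$. Then $y=x_{i,0}$ by (2), which is impossible. Hence evaluating $\mathsf{nx}_p$ at $y$ involves no cells.

It follows that each left-hand side has the same value at $y$ in $\mathcal I$ and $\mathcal J$. Right-hand sides are preserved by the homomorphism, so (3)–(12) hold at $y$. Axiom (13) holds because $y$ is not open.

*Axioms (3)–(13) at cells of $d$.* Let $c=c(d)$. A cell of $\mathcal J$ has exactly the tracks $T_i$ and $T_{i+1}$ for some $i$ of parity $c$. The exception is row 0 when $c=1$, which has only $T_0$. A cell satisfies $\mathsf{nx}_pC$ iff it is $x_{i,0}$ for some $i\equiv p\pmod4$ and $x_{i+1,0}\in C$.

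- Axioms (3)–(6) follow from these observations and (a)–(c), since identified rows use different, adjacent tracks.
- Axioms (7) and (13) hold since all cells of $d$ are in $M_c$ and none is in $M_{1-c}$.
- Axiom (8) holds since each row of parity $c$ is identified with the next.
- The first three axioms in (9) hold by construction. The last can apply only at a merged head $x_{i,0}=x_{i+1,0}$, with $p\equiv i\pm1\pmod 4$. Then $M_{p+1}=M_c$, as required.
- The left-hand sides of (10) imply $T_p\sqcap T_{p+1}$. They can therefore hold only in merged rows $i,i+1$ with $i\equiv p\pmod4$, where (10) follows from the definition of $s_i$.
- For mode $c$, (11) follows from the definition of $G^c_i$ and the description of $\iota_i$ in Step 2. Axiom (12) holds because $\lambda$ fails test $c$. For the other mode, both are vacuous. ∎

**Proof of Proposition 9.** Let $\mathcal N$ be $\mathcal N_{\mathcal S}$ or $\mathcal N'_{\mathcal S}$. Let $\mathcal H$ consist of $\mathcal N$ without (13), together with the axioms $B\sqcap C_\rho\sqsubseteq\bot$ for all runs $\rho$, normalised using further fresh names. This is a finite Horn ontology in the required language.

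Let $\mathcal D$ be a dataset over the predicates of $\mathcal N$. By Lemma 7, every model of $\mathcal N\cup\mathcal D$ expands to a model of $\mathcal H\cup\mathcal D$.

Conversely, let $\mathcal I\models\mathcal H\cup\mathcal D$. No element of $B$ has rows that spell a run, so the labelling of each open element fails some test. Lemma 8 gives a homomorphism $h$, with respect to the predicates of $\mathcal O_{\mathcal S}$, from $\mathcal I$ to a model $\mathcal J$ of $\mathcal O_{\mathcal S}$.

Expand $\mathcal J$ to a model of $\mathcal N$ by interpreting the additional predicates according to their definitions. The same definitions hold in $\mathcal I$ and are positive existential, so $h$ preserves these predicates too. Interpreting each constant $a$ as $h(a^{\mathcal I})$ gives a model of $\mathcal N\cup\mathcal D$. ∎

## C Proofs for Section 5

**Proof of Lemma 10.** For Claim 1, take the direct product of two witnessing models. Link types are intersected, and constants that are distinct in a factor remain distinct.

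For Claim 3, choose for each pair consisting of $a$ or $b$ and another constant a model of $\mathcal H\cup\mathcal D$ that keeps the pair distinct. In the product of these finitely many models, the link type of $(a,b)$ belongs to both sets.

For Claim 2, let $\mathcal I$ and $\mathcal I'$ be disjoint models witnessing the same link type for the left and right side. Let $a,b$ denote $d,e$ in $\mathcal I$ and $d',e'$ in $\mathcal I'$. Then $d\ne e$ and $d'\ne e'$.

In the disjoint union, remove all edges between $d$ and $e$ and between $d'$ and $e'$. Insert the edges prescribed by the common link type for the pairs $(d,e')$ and $(d',e)$. Each of the four elements trades one neighbour for a new one that has the same concept names and is connected by the same roles. Hence all axioms of types T1–T6 remain satisfied.

Interpret $K_1$ as in $\mathcal I$ and $K_2$ as in $\mathcal I'$, and let predicates outside $\mathcal H$ hold everywhere. No constant in $K_1$ denotes $e$, and none in $K_2$ denotes $d'$. Thus no fact within either part has been lost. Finally, $R(a,b)$ holds at $(d,e')$. ∎

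We will also use the following observation.

(†) *If $\mathcal H$ is a rewriting of $\mathcal O$, and $x,y$ are constants of a dataset $\mathcal D$ over the predicates of $\mathcal O$, then $\mathcal H\cup\mathcal D$ has a model with $x=y$ iff $\mathcal O\cup\mathcal D$ has one.*

To see this, apply Definition 1 to the dataset obtained by replacing $y$ with $x$.

**Proof of Theorem 11.** Let $\mathcal H$ be a Horn rewriting with $m$ predicates. We use only datasets over the predicates of $\mathcal O_{\mathcal S}$. On these, $\mathcal O_{\mathcal S}$, $\mathcal N_{\mathcal S}$ and $\mathcal N'_{\mathcal S}$ agree.

For words $u_0,\dots,u_k$, let $\mathcal D(u_0,\dots,u_k)$ have constants $x_{i,n}$ for $i\le k$ and $n<|u_i|$, and $j_i$ for $i<k$. Its facts are:

- $B(x_{0,0})$;
- $a_i(x_{i,n})$, where $a$ is the letter at position $n$ of $u_i$;
- $S(x_{i,n},x_{i,n+1})$ for $n+1<|u_i|$;
- $U_i(j_i,x_{i,0})$ and $U_i(j_i,x_{i+1,0})$ for $i<k$.

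In a model of $\mathcal O_{\mathcal S}$ and this dataset, the constants denote the cells and joints of the same name.

Suppose that $w_0,\dots,w_k$ is a run with $k>2^{4^m}$, and let $\mathcal D=\mathcal D(w_0,\dots,w_k)$. By Lemma 7, $\mathcal H\cup\mathcal D$ is unsatisfiable. We derive a contradiction in three steps.

**Step 1: pumping.** Let $u=w_{k-1}$, so $|u|\ge k+1$. For $1\le n<|u|$, cut $\mathcal D$ at $S(x_{k-1,n-1},x_{k-1,n})$, with the remainder of row $k-1$ on the right. Denote the resulting sets by $\Theta^\ell_n$ and $\Theta^r_n$.

There are at most $2^{4^m}$ sets of link types, so $\Theta^r_n=\Theta^r_{n'}$ for some $n<n'$. Let $u'$ consist of the first $n'$ letters of $u$, followed by the suffix of $u$ that starts at position $n$. Then $u'$ is a non-final word longer than $u$. Put
$$\mathcal D'=\mathcal D(w_0,\dots,w_{k-2},u',w_k).$$

Extend $\mathcal D'$ to an interpretation with distinct elements $x_{i,n}$ and $j_i$ for all $i,n\ge0$. Give it the edges listed in property (b) in the proof of Lemma 8, put row $i$ into $T_i$ and the heads into $\mathit{Hd}$, and add no other labels. This is a model of $\mathcal O^h_{\mathcal S}$ whose only open element is $x_{0,0}$.

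Only row $k$ begins with $f$. Steps $k-2$ and $k-1$ are both invalid, because the word lengths do not match. So the labelling fails both tests. By Lemma 8, for each $c\in\mathbb Z_2$ the dataset
$$\mathcal D'_c=\mathcal D'\cup\{M_c(x_{0,0})\}$$
is satisfiable with $\mathcal O_{\mathcal S}$, and hence with $\mathcal H$.

**Step 2: no equalities.** We show that $\mathcal H\cup\mathcal D'$ entails no equality between a constant $x$ of row $k-1$ and another constant $y$. Suppose it does. Then $\mathcal H\cup\mathcal D'_c$ has a model with $x=y$ for each $c$. By (†), so does $\mathcal O_{\mathcal S}\cup\mathcal D'_c$.

By (3), $y$ is not a joint, so it lies in some row $i$. By (1) and (4), $x$ and $y$ have the same position in their rows. Hence $i\ne k-1$, and in both models the heads of rows $i$ and $k-1$ coincide.

By Lemma 7, the head of row $k-1$ has tracks $T_{k-1},T_k$ in one model and $T_{k-2},T_{k-1}$ in the other. It also has track $T_i$ in both. Since (3) makes $T_p$ and $T_{p+2}$ disjoint, we obtain $i\equiv k-1\pmod4$. In particular, $i<k-1$.

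The common row thus carries both $w_i$ and $u'$ on the same track. By (5), the shorter word $w_i$ is a proper prefix of $u'$, which is impossible.

**Step 3: recombination.** Cut $\mathcal D'$ between positions $n'-1$ and $n'$ of row $k-1$. Up to renaming, its left side is that of the cut of $\mathcal D$ at $n'$, and its right side is that of the cut at $n$.

By Steps 1 and 2 and Lemma 10(3), $\Theta^\ell_{n'}\cap\Theta^r_n\ne\emptyset$. Hence $\Theta^\ell_{n'}\cap\Theta^r_{n'}\ne\emptyset$. By Lemma 10(2), $\mathcal H\cup\mathcal D$ is satisfiable, a contradiction. ∎

## D Proofs for Section 6

**Proof of Lemma 14.** Skolemise the axioms T3 of $\mathcal H$ and axiomatise equality as a congruence. Together with $\widetilde{\mathcal D}$, this is a satisfiable set of Horn clauses, so it has a least Herbrand model.

The group $G$ acts on constants by $g\cdot(h,a)=(gh,a)$, and hence on ground terms. This action preserves the clause set, and therefore its least model. Factoring by the congruence gives a model $\mathcal I$ of $\mathcal H\cup\widetilde{\mathcal D}$ on which $G$ acts by automorphisms.

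Let $\mathcal J$ have the orbits $[d]$ as its elements. Put $[d]\in A^{\mathcal J}$ iff $d\in A^{\mathcal I}$. Put $([d],[e])\in R^{\mathcal J}$ iff $(d,ge)\in R^{\mathcal I}$ for some $g\in G$. These definitions are independent of representatives and compatible with inverse roles.

Every edge at $[d]$ is the image of an edge at $d$, and concept names are constant on orbits. So axioms T1–T5 hold in $\mathcal J$. For an axiom $A\sqsubseteq{\le}1\,R.B$, suppose that $[d]\in A$ has $R$-successors $[e_1],[e_2]\in B$. Then $d$ has $R$-successors $g_1e_1$ and $g_2e_2$ in $B$. These are equal, so $[e_1]=[e_2]$.

Finally, interpret each constant $a$ as the common orbit of the elements denoted by the constants $(g,a)$. Then $\mathcal J\models\mathcal H\cup\mathcal D$. ∎

**Proof of Theorem 15.** The types and the relations $\to_R$ are determined by exponentially many satisfiability tests on inputs of polynomial size. Hence $\mathsf{hull}(\mathcal O)$ is computable in exponential time.

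Every model of $\mathcal O$ expands to a model of $\mathsf{hull}(\mathcal O)$. Interpret $\overline t$ as the set of elements whose type is not $t$, and $N_{R,t}$ as the conjunction on the left of its axiom. So satisfiability of $\mathcal O\cup\mathcal D$ implies that of $\mathsf{hull}(\mathcal O)\cup\mathcal D$.

For the converse, let $\mathcal H$ be a Horn $\Sigma$-rewriting of $\mathcal O$, let $\mathcal D$ be a dataset over $\Sigma$, and let $\mathcal I\models\mathsf{hull}(\mathcal O)\cup\mathcal D$. Identify the constants that have the same denotation in $\mathcal I$. It suffices to show that the resulting dataset, again called $\mathcal D$, is satisfiable with $\mathcal O$. Each of its constants has at most one $R$-neighbour for each functional role $R$.

**Step 1: assigning types to $\widetilde{\mathcal D}$.** Viewed as an undirected multigraph with one edge per role fact, $\widetilde{\mathcal D}$ is a forest. Indeed, a cycle would yield a nonempty reduced word equal to the identity of $G$. Each constant $(g,a)$ has exactly one $R$-neighbour for each $R$-neighbour of $a$. So $\widetilde{\mathcal D}$ also respects functionality.

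Let $L(a)=\{t\mid a^{\mathcal I}\notin\overline t^{\,\mathcal I}\}$. The axioms of $\mathsf{hull}(\mathcal O)$ ensure the following:

- $L(a)$ is nonempty.
- Each $t\in L(a)$ contains all $A$ with $A(a)\in\mathcal D$.
- If $b$ is an $R$-neighbour of $a$ and $t\in L(a)$, then $t\to_Rt'$ for some $t'\in L(b)$.

Working outwards from a root in each tree, we can therefore choose types $\tau((g,a))\in L(a)$ such that $\tau(x)\to_R\tau(y)$ for every $R$-edge from $x$ to $y$.

**Step 2: building a model of $\mathcal O\cup\widetilde{\mathcal D}$.** Label each element $x$ with $\tau(x)$, and regard $\top$ as a member of every type. Repeat the following in a fair order. Suppose that $A\sqsubseteq\exists R.B$ is in $\mathcal O$, that $A\in\tau(x)$, and that $x$ has no $R$-edge to an element labelled $B$. Then add an $R$-edge to a fresh element $y$ with $B\in\tau(y)$ and $\tau(x)\to_R\tau(y)$. Such a type exists because $\tau(x)$ is realised in a model of $\mathcal O$.

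This step preserves functionality. Suppose that $R$ is functional and $x$ already has an $R$-edge to $z$. In a model witnessing $\tau(x)\to_R\tau(z)$, the unique $R$-successor is in $B$. So $B\in\tau(z)$, and the step does not apply.

Finally, close the edges under the axioms T5. As $\mathcal O$ is plain, this adds no edge to a functional role or its inverse. Thus T3, T5 and T6 hold. Axioms T1 hold because all labels are types. Each edge follows by role inclusions from an edge whose role and endpoint types are realised in a model of $\mathcal O$. Hence T2 and T4 hold as well.

**Step 3: returning to $\mathcal D$.** By Step 2, every finite subset of $\widetilde{\mathcal D}$ is satisfiable with $\mathcal O$, and hence with $\mathcal H$. By compactness, $\mathcal H\cup\widetilde{\mathcal D}$ is satisfiable. By Lemma 14, so is $\mathcal H\cup\mathcal D$, and therefore so is $\mathcal O\cup\mathcal D$.

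We conclude that $\mathcal O$ has a Horn $\Sigma$-rewriting iff $\mathsf{hull}(\mathcal O)$ is one. The latter is a $\Pi^0_1$ condition. ∎

**Proof of Theorem 16.** Let $\mathcal E_n$ contain the following axioms, for $1\le i\le n$ and $\beta\in\{0,1\}$:
$$\top\sqsubseteq X_i^0\sqcup X_i^1,\qquad X_i^0\sqcap X_i^1\sqsubseteq\bot,\qquad \exists R.X_i^\beta\sqsubseteq X_i^\beta,$$
$$F_i^\beta\sqcap X_i^\beta\sqsubseteq Y_i,\qquad Y_1\sqcap\dots\sqcap Y_n\sqsubseteq\bot,\qquad P\sqcap P'\sqsubseteq\bot .$$
In a model, the names $X_i^\beta$ give each element a valuation $v\in\{0,1\}^n$, and both ends of an $R$-edge have the same valuation.

**Rewritability.** Say that a set $\Lambda$ of concept names *excludes* $v$ if no type with valuation $v$ contains $\Lambda$. A dataset is satisfiable with $\mathcal E_n$ iff each connected component has a valuation that is not excluded by the concept facts of any of its constants. A Horn-$\mathcal{ALC}$ rewriting is therefore given by
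$$\textstyle\bigsqcap\Lambda\sqsubseteq\overline v,\qquad \exists R.\overline v\sqsubseteq\overline v,\qquad \overline v\sqsubseteq\forall R.\overline v,\qquad \bigsqcap_v\overline v\sqsubseteq\bot,$$
for all $v$ and all $\Lambda$ that exclude $v$.

**Lower bound.** Let $\mathcal H$ be a Horn rewriting with $m$ predicates. For $V,W\subseteq\{0,1\}^n$, let $\mathcal D_{V,W}$ consist of

- $R(a,b)$;
- $R(a,a_v)$ and $F_i^{v_i}(a_v)$ for all $v\in V$ and all $i$;
- $R(b,b_w)$ and $F_i^{w_i}(b_w)$ for all $w\in W$ and all $i$.

This dataset is satisfiable with $\mathcal E_n$ iff $V\cup W\ne\{0,1\}^n$.

If it is satisfiable, it remains so after adding $P(x)$ and $P'(y)$ for any two distinct constants $x,y$. By (†), no model of $\mathcal H$ and the extended dataset has $x=y$. So $\mathcal H\cup\mathcal D_{V,W}$ entails no equality between distinct constants.

Cut at $R(a,b)$, and write $\Theta^\ell_V$ and $\Theta^r_W$ for the resulting sets. By Lemma 10, these sets are disjoint iff $V\cup W=\{0,1\}^n$.

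Associate with $(V,W)$ the following sequence, starting from $\theta_0=\emptyset$. For odd $t$, let $\theta_t$ be the least member of $\Theta^\ell_V$ that contains $\theta_{t-1}$. For even $t$, use $\Theta^r_W$ instead. Stop if no member contains $\theta_{t-1}$. Least members exist by Lemma 10(1).

If the two sets have a common member, it contains every $\theta_t$, so the sequence never stops. If they are disjoint, then $\theta_1\subsetneq\theta_2\subsetneq\cdots$, so it stops after at most $2m+1$ terms beyond $\theta_0$. A finite sequence is determined by its length and by the first index, if any, at which each of the $2m$ atoms appears. Hence there are at most $(2m+2)^{2m+1}$ finite sequences.

Write $V^c$ for the complement of $V$. Each pair $(V,V^c)$ has a finite sequence. Suppose that $(V,V^c)$ and $(W,W^c)$ have the same one. Odd steps depend only on the left set and even steps only on the right set, including the decision to stop. So $(V,W^c)$ and $(W,V^c)$ also have this finite sequence. It follows that $W\subseteq V$ and $V\subseteq W$.

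Therefore $2^{2^n}\le(2m+2)^{2m+1}$, which gives $m=\Omega(2^n/n)$. ∎
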